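# Over-the-Air Federated Learning with Opportunistic Computation: The Exact Tradeoff among Local Steps, Peak Power and Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies over-the-air federated learning (OTA-FL) with clients that adapt their number of local steps to an instantaneous power constraint. Meeting the constraint biases the transmitted gradient. We ask how much of this bias can be removed by $n$ local steps on average and at most $D$ in any round, and in which channel states the steps should be taken. We first establish a lower bound for all stopping rules and transmit mappings. We then propose a channel-ranked multilevel algorithm that attains it asymptotically, including the leading constant, in every dimension. The optimal client computes most when its channel is strongest. Under Rayleigh fading, its bias is of order $1/(n\sqrt{\ln n})$, the best fixed step count gives order $1/n$, and adding steps until the channel can be inverted leaves a constant bias. When the gradient can fill the entire power budget, adaptation improves the bias from order $n^{-1/2}$ to order $n^{-1}$.

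## I. Introduction

Federated learning (FL) trains a model on data that remain at the clients [1]. In OTA-FL, the clients transmit simultaneously and the wireless channel adds their updates. Each update is therefore a physical signal, and it must respect a power limit in every round.

Yang, Qiu, Liu and Yener [2] proposed to meet this limit through computation. In their algorithm, ACPC-OTA-FL, a client divides its update by its number of local steps, and chooses that number so that the result fits the power budget. Under fading, the client also inverts the channel, so weaker channels call for more steps [2], [3].

However, a step count selected by a power test depends on the samples, and the normalized update is then biased. This raises a question about joint computation and power control itself: *what is the least bias that a given amount of computation and peak power can achieve, and when should a client compute?*

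Let $\sigma^2$ bound the gradient variance and $G$ the norm of the true gradient. Let $R$ be the largest gradient norm that the current channel can deliver, and put $\bar R=\mathbb E R$. Our contributions are the following.

- For $G<\bar R$, we determine the **minimax bias with its exact leading constant**, for every deadline $D$ and a class of fading laws that includes the standard ones. Without fading or a deadline, it is asymptotic to $\sigma^2/(4nR)$, independently of $G$.
- We give an optimal algorithm that **assigns expensive corrections to strong channels**. Under Rayleigh fading it improves by an unbounded factor on every rule with a fixed step count, and on every rule that computes more on weaker channels.
- For $G=\bar R$ and dimension $d\ge2$, we show that the minimax bias is $\Theta(1/n+1/\sqrt D)$. Here adaptation gives a **quadratic saving in average computation**.

Table I summarizes the main cases. Its first row covers the transmitter of [2] with any stopping rule.

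**Table I. Least worst-case bias as $n\to\infty$, for $G<\bar R$.**

| Class of rules | No fading | Rayleigh fading, $\mathbb E R^2=R_0^2$ |
|---|---|---|
| Unit gain (Section IV-B) | $\dfrac{\sigma^2}{4n(R-G)}$ | at least $\mathbb E(G-R)_+>0$ |
| Fixed step count | $\dfrac{\sigma^2R}{4n(R^2-G^2)}$ | $\dfrac{\sigma^2\bar R}{4n(\bar R^2-G^2)}$ |
| All rules | $\dfrac{\sigma^2}{4nR}$ | $\dfrac{\sigma^2}{4nR_0\sqrt{\ln n}}$ |

## II. Related Work

Fading in OTA-FL is commonly handled by truncated channel inversion [4], [5], or by transmitting without inversion and rescaling by the mean gain [6]. Reference [7] avoids bias by having clients report their update norms over a reliable side link. Reference [8] debiases clipping exactly, with a threshold proportional to the realized update norm. Clipping errors can also be stored and sent in later rounds [9]. We study what computation alone achieves, with fixed receiver scaling and no client memory.

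The closest quantitative result is that of Koloskova, Hendrikx and Stich [10], who show that clipped SGD with threshold $c$ has an error floor of order $\min\{\sigma,\sigma^2/c\}$. That result concerns one transmit mapping and a fixed threshold. Jacob and Thiery [11] prove that range-constrained unbiased estimation is impossible without tail assumptions. Our lower bounds make their rare-outlier coupling quantitative. The bias of stopped sample means is well known; see [12].

Our algorithm builds on randomized multilevel Monte Carlo [13], which has been used to reduce bias in optimization [14] and in gradient compression [15]. It also uses clipping around a reference point [16] and a metric median of means [17]. Favoring strong channels is classical for data transmission [18]. The construction for $G=\bar R$ borrows monotone envelopes from Bernoulli factories [19]. To our knowledge, the minimax tradeoff and the selection of a Monte Carlo level by the channel state are new.

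## III. System Model

### A. Over-the-Air Federated Learning Model

There are $m$ clients, and the objective is $F=\sum_i\alpha_iF_i$ on $\mathbb R^d$. Here $\alpha_i>0$, $\sum_i\alpha_i=1$ and $F_i(\mathbf x)=\mathbb E f_i(\mathbf x,\xi)$. In one *local step*, a client chooses any point, draws a fresh sample $\xi$, and evaluates the stochastic gradient there. This includes local SGD and mini-batching.

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Stochastic Gradients). For known $\sigma,G>0$ and all $\mathbf x$,
$$\mathbb E\nabla f_i(\mathbf x,\xi)=\nabla F_i(\mathbf x),\qquad \mathbb E\|\nabla f_i(\mathbf x,\xi)-\nabla F_i(\mathbf x)\|^2\le\sigma^2,\qquad\|\nabla F_i(\mathbf x)\|\le G.$$

These imply the assumptions of [2], with second-moment bound $G^2+\sigma^2$.

### B. Communication Model

The server broadcasts $\mathbf x_t$ without error. It then receives
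$$\mathbf y_t=\sum_ih_t^i\mathbf z_t^i+\mathbf w_t,\qquad\|\mathbf z_t^i\|^2\le P_i,\qquad\mathbf w_t\sim\mathcal N(\mathbf 0,\sigma_c^2\mathbf I_d),$$
and sets $\mathbf x_{t+1}=\mathbf x_t+\mathbf y_t/\beta$ for a fixed $\beta$. The gains $h_t^i\ge0$ are independent across clients and i.i.d. across rounds. Gains, samples and receiver noise are independent. A client knows the law of its gain and observes $h_t^i$ before computing.

For a learning rate $\eta$, write $h_t^i\mathbf z_t^i=-\beta\eta\alpha_i\mathbf Z_t^i$. The system becomes
$$\mathbf x_{t+1}=\mathbf x_t-\eta\sum_i\alpha_i\mathbf Z_t^i+\frac{\mathbf w_t}{\beta},\qquad\|\mathbf Z_t^i\|\le R_t^i:=\frac{h_t^i\sqrt{P_i}}{\beta\eta\alpha_i}.\tag{1}$$

Fix one client and one round, drop the indices, and put $\boldsymbol\mu=\nabla F_i(\mathbf x_t)$. A *rule* observes $\mathbf x_t$, $R$ and private randomness. It takes local steps until a stopping time $\tau$, and outputs any $\mathbf Z$ with $\|\mathbf Z\|\le R$. It is an *$(n,D)$-rule* if
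$$\mathbb E\tau\le n\quad\text{and}\quad\tau\le D$$
for every local objective satisfying Assumptions 1–2. Here $n\le D$ are integers, and $D=\infty$ is allowed. The *bias* $b$ of the rule is the supremum of $\|\mathbb E\mathbf Z-\boldsymbol\mu\|$ over these objectives. All expectations include the fading. Let $b^*(n,D)$ be the infimum of $b$ over all $(n,D)$-rules.

Write $R=r(U)$, where $r$ is nonincreasing and $U$ is uniform on $(0,1)$. The client can compute this *channel rank* $U$, breaking ties at random. Define
$$A(u)=\int_0^ur(v)\,dv,\qquad\rho(u)=\frac{A(u)}u.$$
Thus $\rho(u)$ is the mean of $R$ over the best fraction $u$ of channel states, and $\rho$ is nonincreasing.

**Assumption 3** (Fading). We have $0<\bar R<\infty$, and $\rho(u/2)/\rho(u)\to1$ as $u\to0$.

This holds for bounded, Rayleigh, Rician, Nakagami and log-normal gains. In asymptotic statements, $\sigma$, $G$ and the law of $R$ are fixed, and $D=D_n$ is an arbitrary sequence. All estimates of $b^*$ are uniform in $d$.

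## IV. Impacts of Peak Power and Step Selection on OTA-FL

Section IV-A bounds the bias of every rule. Section IV-B shows the additional cost of choosing the step count to make channel inversion feasible.

### A. Impact of the Peak Power Constraint

If $G>\bar R$, every rule has $b\ge G-\bar R$. We treat $G=\bar R$ in Section V, and now assume $G<\bar R$.

Let $q_n$ be the largest solution $u\in(0,1)$ of $nu\rho(u)^2=\sigma^2$. It exists for large $n$ and tends to zero. Put
$$q=\max\{q_n,\,n/D\},\qquad\zeta=\big(A(q)+G-\bar R\big)_+,$$
$$B(n,D)=\frac{\sigma^2}{4n\rho(q)}\cdot\frac{A(q)^2}{A(q)^2-\zeta^2}.\tag{2}$$
Roughly, $q$ is the fraction of rounds into which computation can usefully be concentrated. The quantity $\zeta$ is the part of the gradient that the remaining rounds cannot carry.

**Theorem 1** (Lower Bound). *Under Assumptions 1–3 with $G<\bar R$,*
$$b^*(n,D)\ge(1-o(1))B(n,D).$$

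*Proof Sketch.* Rare outliers of probability $s^2/\sigma^2$ can shift a constant gradient by $s$. A rule can respond only if it sees one, and its response is limited by $R$. Its total ability to respond is thus controlled by $\mathbb E[R\min\{1,\tau s^2/\sigma^2\}]$. We compare shifts in opposite directions and optimize their sizes. All full proofs are in Section VIII. ∎

### B. Impact of Selecting Steps by a Power Test

In the notation of (1), ACPC-OTA-FL sends the average of its local stochastic gradients. The analysis in [2] treats the step count as fixed before the samples are drawn. The following example shows why this matters.

**Example 1** (Bias at a Stationary Point). Let $d=1$, $R=2$ and $f(x,\xi)=\xi x$, where $\xi=-1$ with probability $3/4$ and $\xi=3$ otherwise. Then $\mu=0$. Stop as soon as the average gradient lies in $[-2,2]$, which happens almost surely by the law of large numbers. With probability $3/4$ the rule stops at once and sends $-1$. Hence $\mathbb EZ\le-\frac34+\frac14\cdot2=-\frac14$ for every learning rate. ∎

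Say that a rule has *unit gain* if $\tau\ge1$ and it sends $\mathbf g$ whenever all observed gradients equal one vector $\mathbf g$ with $\|\mathbf g\|\le R$. This includes ACPC-OTA-FL with any stopping rule and any fallback for rounds in which no step count passes the power test.

**Proposition 1.** *Under the hypotheses of Theorem 1, the following hold for $(n,\infty)$-rules.*

1. *Every unit-gain rule has $b\ge\mathbb E(G-R)_+$.*
2. *If $R$ is constant, the least bias of a unit-gain rule is $(1+o(1))\sigma^2/(4n(R-G))$. Clipping the mean of $n$ gradients attains it.*
3. *If $\mathbb E[\tau\mid R]$ is nonincreasing in $R$ when the loss is identically zero, then $b\ge\sigma^2/(4n\bar R)$ for large $n$.*

Thus, without fading, no stopping rule makes normalized averaging asymptotically better than fixed-batch clipping. To benefit from adaptation, the transmit mapping must change as well.

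## V. Algorithm Design

Our algorithm sends a cheap estimate over weak channels and increasingly accurate corrections over stronger ones. Partition $(0,1)$ into intervals, called *bands*. A band $I$ has *mass* $a_I=\int_Ir$ and a random *message* $\mathbf Y_I$. Let $\operatorname{clip}_a$ denote projection onto the centered ball of radius $a$.

> **Algorithm 1: Channel-Ranked Multilevel OTA-FL.** For $t=0,\dots,T-1$:
> 1. The server broadcasts $\mathbf x_t$.
> 2. Each client finds the band $I$ containing its channel rank, and computes only $\mathbf Y_I$, using fresh gradients at $\mathbf x_t$.
> 3. It transmits $\mathbf z_t^i=-\sqrt{P_i}\operatorname{clip}_{a_I}(\mathbf Y_I)/a_I$, or zero if $a_I=0$.
> 4. The server sets $\mathbf x_{t+1}=\mathbf x_t+\mathbf y_t/\beta$.

The power constraint holds in every round. Since $\mathbf Z=R\operatorname{clip}_{a_I}(\mathbf Y_I)/a_I$ on band $I$,
$$\mathbb E\mathbf Z=\sum_I\mathbb E\operatorname{clip}_{a_I}(\mathbf Y_I).\tag{3}$$

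The messages use two estimators. Let $\bar{\mathbf g}_N$ be the mean of $N$ gradients. To form $\mathbf M(N)$, compute three independent copies of $\bar{\mathbf g}_N$, select one member of a closest pair, and apply $\operatorname{clip}_G$. Distinct estimators use independent samples. Fix a small $\delta\in(0,1/6)$.

**Loose deadline ($q\to0$).** Fix $K\ge4$ and set
$$p=Kq,\quad a=A(p),\quad N=\lfloor(1-\sqrt\delta)n/p\rfloor,\quad\theta_k=2^k\delta a,\quad N_k=\lceil2^{-4k/3}\delta N\rceil.$$
Let $\mathbf M_k=\mathbf M(N_k)$, and let $\ell$ be the largest integer with $\theta_\ell\le(\bar R-G)/4$. From the strongest channels to the weakest, the bands are as follows.

| Band | Mass | Message |
|---|---|---|
| top, $(0,p]$ | $a$ | $\bar{\mathbf g}_N-\mathbf M_0$ |
| $k=0,\dots,\ell-1$ | $\theta_k+\theta_{k+1}$ | $\mathbf M_k-\mathbf M_{k+1}$ |
| $\ell$ | the remainder | $\mathbf M_\ell$ |

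**Tight deadline ($q$ bounded away from zero).** Set
$$a=A((1-\delta)q),\quad N_0=\lceil n^{3/4}\rceil,\quad N=D-3N_0,\quad\lambda=\min\{1,(\bar R-a)/G\},$$
and let $\mathbf M=\mathbf M(N_0)$. There are two bands. The top band $(0,(1-\delta)q]$ has message
$$\bar{\mathbf g}_N-\lambda\mathbf M+\frac{\sigma^2}N\,\mathbf c_a\big((1-\lambda)\mathbf M\big),\qquad\text{where}\quad\mathbf c_a(\boldsymbol\nu)=\frac{\boldsymbol\nu}{4(a^2-\|\boldsymbol\nu\|^2)}.\tag{4}$$
The other band has message $\lambda\mathbf M$.

**Theorem 2** (Exact Tradeoff). *Under Assumptions 1–3 with $G<\bar R$,*
$$b^*(n,D)=(1+o(1))B(n,D).$$
*Algorithm 1 attains this value when $\delta\to0$ and $\delta^5K\to\infty$ sufficiently slowly.*

*Proof Sketch.* Without clipping, the multilevel messages telescope to $\boldsymbol\mu$ in expectation. The estimators $\mathbf M_k$ have fourth-power tails, so the lower bands contribute negligibly to both bias and computation. The top band spends almost the entire budget on the strongest channels. Under a tight deadline it may also carry part of the mean, and the last term in (4) recenters its possible clipping errors. ∎

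For Rayleigh fading, $r(u)=R_0\sqrt{\ln(1/u)}$. Hence $\rho(u)\sim r(u)$ and $\ln(1/q_n)\sim\ln n$. Whenever $D/n\to\infty$, Theorem 2 gives
$$b^*(n,D)\sim\frac{\sigma^2}{4nR_0\sqrt{\ln\min\{n,D/n\}}}.\tag{5}$$
Without fading, the deadline $D\ge nR/(R-G)$ already achieves the unrestricted optimum $\sigma^2/(4nR)$. Taking $D=n$ gives the second row of Table I.

The step count of Algorithm 1 depends only on the channel rank. Therefore, inspecting the gradients to decide when to stop cannot improve even the leading constant.

We next allow the gradient to use all the available amplitude.

**Theorem 3** (No Power Back-Off). *Let Assumptions 1–2 hold, with $d\ge2$ and $G=\bar R$. For any fading law,*
$$b^*(n,D)=\Theta\big(1/n+1/\sqrt D\big).$$

*Proof Sketch.* We factor $\boldsymbol\mu$ into a smooth bounded vector and a bounded scalar. The scalar is estimated from above, so all its multilevel corrections point into the feasible interval. The two lower bounds come from radial and tangential perturbations at the boundary of the ball. ∎

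At this boundary, bias $b$ costs $\Theta(b^{-2})$ steps with a fixed count, but only $\Theta(b^{-1})$ steps on average with a variable count. The bias enters the learning error as follows.

**Theorem 4** (Convergence Rate). *Suppose Assumptions 1–3 hold, $F\ge F_*$, $\eta\le1/L$, and client $i$ uses a rule with bias $b_i$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\underbrace{\frac{2(F(\mathbf x_0)-F_*)}{\eta T}}_{\text{optimization}}+\underbrace{L\eta\sum_i\alpha_i^2\,\mathbb E(R_0^i)^2}_{\text{sampling and fading}}+\underbrace{\Big(\sum_i\alpha_ib_i\Big)^2}_{\text{bias}}+\underbrace{\frac{Ld\sigma_c^2}{\eta\beta^2}}_{\text{channel noise}},$$
*where $R_0^i$ is the amplitude in (1) at round $t=0$.*

Substituting (5) gives a linear speedup under fading, with the peak constraint met in every round.

**Corollary 1.** *Let $\alpha_i=1/m$ and $P_i=P$, and let the gains be Rayleigh with $\mathbb Eh^2=1$. Fix $R_0>2G/\sqrt\pi$. For $T\ge mL^2$ and $mT$ large, take $\eta=\sqrt{m/T}$, $\beta=m\sqrt P/(\eta R_0)$, $n=\lceil(mT)^{1/4}/\sqrt{\ln(mT)}\rceil$ and $D\ge n^2$. Then Algorithm 1 has convergence rate*
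$$\mathcal O\left(\frac{1+d\sigma_c^2/(mP)}{\sqrt{mT}}\right).$$

## VI. Numerical Results

We evaluate (2) for Rayleigh fading with $R_0=1$. Here $\bar R\approx0.886$ and
$$A(q)=q\sqrt{\ln(1/q)}+\tfrac{\sqrt\pi}2\operatorname{erfc}\sqrt{\ln(1/q)}.$$
Table II lists values of the limiting formula; it does not report training experiments.

**Table II. The limit of $nb^*(n,D)/\sigma^2$.**

| $G$ | $D=n$ | $D=2n$ | $D=10n$ | $D=100n$ |
|---|---|---|---|---|
| 0.25 | 0.31 | 0.20 | 0.14 | 0.11 |
| 0.70 | 0.75 | 0.39 | 0.14 | 0.11 |
| 0.85 | 3.52 | 1.78 | 0.38 | 0.11 |

The gain is largest when power is scarce. At $G=0.85$, allowing $D=10n$ reduces the average computation needed for a given small bias about ninefold, relative to the best fixed-count rule. In the same setting, every unit-gain rule has bias at least $\mathbb E(G-R)_+\approx0.167$ for all $n$.

## VII. Conclusion

We determined the exact asymptotic tradeoff among local computation, deadline, peak power and gradient bias in OTA-FL. It is attained by concentrating computation on strong channels and sending corrections there. The benefit is an unbounded factor under Rayleigh fading, and it is quadratic when there is no power back-off. These gains require occasional long rounds, and (2) quantifies what any deadline costs. Our optimality results concern the worst-case bias of one round under a variance bound. We do not claim optimal round complexity among protocols with memory or side channels.

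## VIII. Proof

Throughout, $C$ denotes constants depending only on $\sigma$, $G$ and the law of $R$.

### A. Preliminaries

For $c>0$ and real $x$,
$$(x-c)_+\le x^2/(4c).\tag{6}$$
If a random variable $\pi\in[0,1]$ has $\mathbb E\pi\le u\le1$, then
$$\mathbb E[\pi R]\le A(u).\tag{7}$$
For $0<u<1$, this follows by taking expectations in $\pi R\le\pi r(u)+(R-r(u))_+$. The endpoint cases are immediate.

By Assumption 3, $\rho(u/2)\le2^{1/5}\rho(u)$ for all sufficiently small $u$. On the remaining interval, $\rho$ is bounded above and below by positive constants. Iterating and using monotonicity gives, for $0<u\le v\le1$,
$$\frac{\rho(u)}{\rho(v)}\le C\Big(\frac vu\Big)^{1/5},\qquad\text{and hence}\qquad\frac vu\le C\Big(\frac{A(v)}{A(u)}\Big)^{5/4}.\tag{8}$$
In particular $r(u)\le\rho(u)\le Cu^{-1/5}$, so $\mathbb ER^2<\infty$ and $u\rho(u)^2\to0$. By continuity, $q_n$ exists when $n\bar R^2>\sigma^2$. Moreover,
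$$q_n\le\frac{\sigma^2}{n\bar R^2},\qquad nq\rho(q)^2\ge\sigma^2,\tag{9}$$
where the second inequality uses that $q_n$ is the largest solution.

**Lemma 1** (Coupling). *Let $\|\mathbf a\|,\|\mathbf a+\mathbf v\|\le G$ and $0<\varepsilon:=\|\mathbf v\|^2/\sigma^2\le1$. Let $(\tau,\mathbf Z)$ be the run of a rule with bias $b$ on the deterministic loss $\langle\mathbf a,\mathbf x\rangle$. Put $\pi=1-(1-\varepsilon)^\tau\le\min\{1,\varepsilon\tau\}$. For every unit vector $\mathbf e$,*
$$\langle\mathbf a+\mathbf v,\mathbf e\rangle-b\le\mathbb E\langle\mathbf Z,\mathbf e\rangle+\mathbb E\big[\pi(R-\langle\mathbf Z,\mathbf e\rangle)\big].\tag{10}$$

*Proof.* Consider the loss $\langle\xi,\mathbf x\rangle$, where $\xi=\mathbf a+\mathbf v/\varepsilon$ with probability $\varepsilon$ and $\xi=\mathbf a$ otherwise. Its gradient has mean $\mathbf a+\mathbf v$ and variance $(1-\varepsilon)\sigma^2$, so Assumptions 1–2 hold.

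Run the rule on both losses with the same $R$ and private randomness. Conditionally on these, the first $\tau$ samples all equal $\mathbf a$ with probability $1-\pi$. In that case the two runs coincide, wherever the gradients are queried. Otherwise the second output has component at most $R$ along $\mathbf e$. Its expected component is at least $\langle\mathbf a+\mathbf v,\mathbf e\rangle-b$, which proves (10). ∎

Apply (10) with $\mathbf a=\mathbf 0$ and $\mathbf v=\pm s\mathbf e$, in the directions $\pm\mathbf e$, and add. For $0<s\le\min\{G,\sigma\}$ and $\varepsilon=s^2/\sigma^2$, this gives
$$b\ge s-\mathbb E[\pi R].\tag{11}$$

**Lemma 2** (Median of Three). *For $\theta>0$,*
$$\Pr(\|\mathbf M(N)-\boldsymbol\mu\|>\theta)\le\frac{243\sigma^4}{N^2\theta^4},\qquad\mathbb E(\|\mathbf M(N)-\boldsymbol\mu\|-\theta)_+\le\frac{81\sigma^4}{N^2\theta^3}.$$

*Proof.* Suppose two of the three means lie within $\theta/3$ of $\boldsymbol\mu$. A closest pair then has distance at most $2\theta/3$ and contains one of these two. Both its members therefore lie within $\theta$ of $\boldsymbol\mu$, and $\operatorname{clip}_G$ does not increase this distance. By Chebyshev's inequality and independence, the supposition fails with probability at most $3(9\sigma^2/(N\theta^2))^2$. Integrating the tail gives the second bound. ∎

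**Lemma 3** (Location of the Clipping Error). *If $\mathbb E\mathbf Y=\boldsymbol\nu$, $\|\boldsymbol\nu\|<a$ and $\mathbb E\|\mathbf Y-\boldsymbol\nu\|^2\le s^2$, then*
$$\big\|\mathbb E\operatorname{clip}_a(\mathbf Y)-\boldsymbol\nu+s^2\mathbf c_a(\boldsymbol\nu)\big\|\le\frac{s^2a}{4(a^2-\|\boldsymbol\nu\|^2)}.$$

*Proof.* Put $\Lambda=a^2-\|\boldsymbol\nu\|^2$. Let $\mathcal B$ be the closed ball with center $\boldsymbol\nu/(4\Lambda)$ and radius $a/(4\Lambda)$. It contains $\mathbf 0$.

For a unit vector $\mathbf e$, put $y=\langle\mathbf e,\boldsymbol\nu\rangle$. Expanding the square shows that $\mathbf e/(4(a-y))\in\mathcal B$ if and only if
$$\Lambda\le2y(a-y)+(a-y)^2=a^2-y^2.$$
This holds because $|y|\le\|\boldsymbol\nu\|$.

If $\|\mathbf Y\|>a$, take $\mathbf e=\mathbf Y/\|\mathbf Y\|$. By (6),
$$\|\mathbf Y\|-a=\langle\mathbf e,\mathbf Y-\boldsymbol\nu\rangle-(a-y)\le\frac{\|\mathbf Y-\boldsymbol\nu\|^2}{4(a-y)}.$$
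Thus $\mathbf Y-\operatorname{clip}_a(\mathbf Y)\in\|\mathbf Y-\boldsymbol\nu\|^2\mathcal B$, and this is also true when $\|\mathbf Y\|\le a$. Since $\mathcal B$ is convex and contains $\mathbf 0$, taking expectations gives $\boldsymbol\nu-\mathbb E\operatorname{clip}_a(\mathbf Y)\in s^2\mathcal B$. ∎

### B. Proof of Theorem 1

It suffices to consider subsequences along which $q$ converges.

*Case 1: $q\to0$.* For large $n$ we have $\zeta=0$. Use (11) with $s=\sigma^2/(2n\rho(q))$. Since $\rho(q)\le\rho(q_n)$,
$$\varepsilon n=\frac{\sigma^2}{4n\rho(q)^2}\ge\frac{q_n}4,\qquad\text{and}\qquad\varepsilon n\to0.$$
By (7), $\mathbb E[\pi R]\le A(\varepsilon n)$. If $D<\infty$, applying (7) to $\tau/D$ also gives $\mathbb E[\pi R]\le\varepsilon DA(n/D)$. Therefore
$$\mathbb E[\pi R]\le\varepsilon n\,\rho(\max\{\varepsilon n,n/D\})\le\varepsilon n\,\rho(q/4).$$
By (11) and Assumption 3,
$$b\ge\frac{\sigma^2}{4n\rho(q)}\Big(2-\frac{\rho(q/4)}{\rho(q)}\Big)=(1-o(1))B(n,D).$$

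*Case 2: $q$ has a positive limit.* For large $n$ we have $q=n/D$. Write $A=A(q)$, and note that $A-\zeta=\min\{A,\bar R-G\}$ is bounded away from zero. Fix a unit vector $\mathbf e$ and set
$$s_\pm=\frac{\sigma^2}{2D(A\mp\zeta)}=\mathcal O(1/n),\qquad\mathbf a=(G-s_+)\mathbf e.$$
For the run on $\langle\mathbf a,\mathbf x\rangle$, put $\omega=\langle\mathbf Z,\mathbf e\rangle$ and $J_\pm=\mathbb E[\tau(R\mp\omega)]/D$. Adding (10) for $\mathbf v=\pm s_\pm\mathbf e$, in the directions $\pm\mathbf e$, gives
$$2b\ge s_++s_--\frac D{\sigma^2}\big(s_+^2J_++s_-^2J_-\big).\tag{12}$$
By (7), $J_++J_-\le2A$. Since $\tau\le D$ and $\mathbb E\omega\ge G-s_+-b$, we also have $J_+\le\bar R-G+s_++b$.

Either $\zeta=0$ and $s_+=s_-$, or $\bar R-G=A-\zeta$ and $s_+>s_-$. In both cases,
$$\begin{aligned}s_+^2J_++s_-^2J_-&\le2As_-^2+(s_+^2-s_-^2)(A-\zeta+s_++b)\\&\le s_+^2(A-\zeta)+s_-^2(A+\zeta)+s_+^2(s_++b).\end{aligned}$$
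Substitution into (12) yields $2b\ge(s_++s_-)/2-\mathcal O(1/n)(s_++b)$. Finally,
$$\frac{s_++s_-}4=\frac{\sigma^2A}{4D(A^2-\zeta^2)}=B(n,D)=\Theta(1/n),$$
which proves the claim. ∎

### C. Proof of Proposition 1

For part 1, use the loss $\langle G\mathbf e,\mathbf x\rangle$. A unit-gain rule then has $\langle\mathbf Z,\mathbf e\rangle\le\min\{G,R\}$, and we take expectations.

For part 2, use Lemma 1 with $\mathbf a=(G-s)\mathbf e$, $\mathbf v=s\mathbf e$ and $s=\sigma^2/(2n(R-G))$. Unit gain forces $\mathbf Z=\mathbf a$, so
$$b\ge s-\frac{ns^2}{\sigma^2}(R-G+s)=(1-o(1))\frac{\sigma^2}{4n(R-G)}.$$
Conversely, the bias of $\operatorname{clip}_R(\bar{\mathbf g}_n)$ is at most $\mathbb E(\|\bar{\mathbf g}_n-\boldsymbol\mu\|-(R-G))_+$. By (6), this is at most $\sigma^2/(4n(R-G))$.

For part 3, Chebyshev's association inequality gives $\mathbb E[\tau R]\le n\bar R$ on the zero loss. Hence (11) gives $b\ge s-s^2n\bar R/\sigma^2$. Take $s=\sigma^2/(2n\bar R)$. ∎

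### D. Proof of Theorem 2

By Theorem 1, only the upper bound remains. We again pass to subsequences along which $q$ converges. The parameters $\delta$ and $K$ are held fixed as $n\to\infty$.

*Case 1: $q\to0$.* Here $a\to0$. The last band has mass at least $\bar R-a-3\theta_\ell\ge G$ for large $n$. Thus the bands are well defined, and the last message is never clipped.

We first bound the computation. Let $u_k$ be the right endpoint of band $k$. For $k<\ell$,
$$A(u_k)=a+3\delta a(2^{k+1}-1)\le2^{k+1}a.$$
Also $A(u_\ell)=\bar R\le C2^\ell a$, because $\theta_\ell>(\bar R-G)/8$. By (8), $u_k\le Cp\,2^{5k/4}$ for all $k\le\ell$.

Band $k$ uses at most $6N_k\le6+6\delta N2^{-4k/3}$ gradients. The top band uses at most $(1+3\delta)N+3$. Hence
$$\mathbb E\tau\le6+pN\Big(1+3\delta+C\delta\sum_{k\ge0}2^{-k/12}\Big)\le6+(1-\sqrt\delta)(1+C\delta)n.$$
This is at most $n$ for small $\delta$ and large $n$. For large $n$ we also have $\tau\le2N+6\le n/(2q)+6\le n/q\le D$.

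We next bound the bias. Put $\chi_k=(\|\mathbf M_k-\boldsymbol\mu\|-\theta_k)_+$. By the triangle inequality, clipping changes the message of band $k<\ell$ by at most $\chi_k+\chi_{k+1}$. It changes the top message by at most $(\|\bar{\mathbf g}_N-\boldsymbol\mu\|-(1-\delta)a)_++\chi_0$. The expectations of the unclipped messages sum to $\boldsymbol\mu$. Thus (3), (6) and Lemma 2 give
$$b\le\frac{\sigma^2}{4(1-\delta)Na}+162\sum_{k=0}^\ell\frac{\sigma^4}{N_k^2\theta_k^3}\le\frac{\sigma^2}{4(1-\delta)Na}+\frac{162\sigma^4}{\delta^5N^2a^3}\sum_{k\ge0}2^{-k/3}.$$
Assumption 3 and monotonicity imply $\rho(Kq)\sim\rho(q)$. Therefore
$$Na\sim(1-\sqrt\delta)\,n\rho(q),\qquad Na^2\sim(1-\sqrt\delta)\,Knq\rho(q)^2.$$
By (9), $Na^2\ge K\sigma^2/2$ for large $n$. Since $\zeta=0$ eventually,
$$\limsup\frac b{B(n,D)}\le\frac1{1-\sqrt\delta}\Big(\frac1{1-\delta}+\frac C{\delta^5K}\Big).$$
Let $K\to\infty$ and then $\delta\to0$.

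*Case 2: $q$ has a positive limit.* We have $\tau\le D$, and $\mathbb E\tau\le(1-\delta)n+3N_0\le n$ for large $n$. The lower message is never clipped, because $\|\lambda\mathbf M\|\le\lambda G\le\bar R-a$.

Put $\gamma=(1-\lambda)G=(a+G-\bar R)_+$. Then $\|(1-\lambda)\mathbf M\|\le\gamma$, and $a-\gamma=\min\{a,\bar R-G\}$ is bounded away from zero. Hence $\mathbf c_a$ is bounded and Lipschitz on the ball of radius $(a+\gamma)/2$, uniformly in $n$ and $d$.

By Lemma 2, the event $\|\mathbf M-\boldsymbol\mu\|\le n^{-1/16}$ fails with probability $\mathcal O(n^{-5/4})$. Condition on a value of $\mathbf M$ in this event. The top message $\mathbf Y$ then has variance at most $s^2=\sigma^2/N$ and mean
$$\boldsymbol\nu=\boldsymbol\mu-\lambda\mathbf M+s^2\mathbf c_a((1-\lambda)\mathbf M)=(1-\lambda)\mathbf M+\mathcal O(n^{-1/16}).$$
Lemma 3 gives
$$\begin{aligned}\big\|\mathbb E[\operatorname{clip}_a(\mathbf Y)\mid\mathbf M]+\lambda\mathbf M-\boldsymbol\mu\big\|&\le\frac{s^2a}{4(a^2-\|\boldsymbol\nu\|^2)}+s^2\big\|\mathbf c_a((1-\lambda)\mathbf M)-\mathbf c_a(\boldsymbol\nu)\big\|\\&\le\frac{(1+o(1))\,\sigma^2a}{4D(a^2-\gamma^2)}.\end{aligned}$$
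Outside the event, the left side is at most $a+2G$, which contributes $o(1/n)$ in expectation. By (3), the last expression therefore bounds $b$. Letting $n\to\infty$ and then $\delta\to0$, continuity of $A$ shows that its ratio to $B(n,D)$ tends to one.

In both cases, a diagonal choice of parameters gives the final assertion of the theorem. ∎

### E. Proof of Theorem 3

Rescale so that $G=\bar R=1$, and let $n$ be large.

*Lower bounds.* Suppose $D<\infty$. Use Lemma 1 with $\mathbf a=(1-s)\mathbf e$, $\mathbf v=s\mathbf e$ and $s=\sigma/\sqrt{2D}$. Then $\pi\le1/2$, so (10) gives
$$b\ge\tfrac12\big(1-\mathbb E\langle\mathbf Z,\mathbf e\rangle\big)\ge\tfrac12(s-b).$$
Thus $b\ge\sigma/(3\sqrt{2D})$.

Next choose $u_*$ with $A(u_*)=1/2$, and put $s^2=\sigma^2u_*/n$. Since $d\ge2$, there are unit vectors $\mathbf e,\mathbf e'$ at distance $s$. Use Lemma 1 with $\mathbf a=\mathbf e$ and $\mathbf v=\mathbf e'-\mathbf e$. By (7), $\mathbb E[(1-\pi)R]\ge1/2$. Inequality (10) and the bias bound on the deterministic loss give, respectively,
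$$1-b\le\mathbb E[(1-\pi)\langle\mathbf Z,\mathbf e'\rangle+\pi R],\qquad1-b\le\mathbb E[(1-\pi)\langle\mathbf Z,\mathbf e\rangle+\pi R].$$
Add these, and use $\langle\mathbf Z,\mathbf e+\mathbf e'\rangle\le R\sqrt{4-s^2}\le R(2-s^2/4)$. This yields $b\ge s^2/16=\sigma^2u_*/(16n)$.

*Upper bound.* Write $\boldsymbol\mu=\psi(\boldsymbol\mu)\phi(\boldsymbol\mu)$, where
$$\psi(\mathbf x)=\frac{1+\|\mathbf x\|^2}2,\qquad\phi(\mathbf x)=\frac{2\mathbf x}{1+\|\mathbf x\|^2}.$$
On the unit ball, $\psi$ is 1-Lipschitz with values in $[1/2,1]$. Everywhere, $\|\phi\|\le1$. For unit $\mathbf v$, differentiation gives
$$\|\nabla^2\phi(\mathbf x)[\mathbf v,\mathbf v]\|\le\frac{12\|\mathbf x\|}{(1+\|\mathbf x\|^2)^2}+\frac{16\|\mathbf x\|^3}{(1+\|\mathbf x\|^2)^3}\le8.$$
By Taylor's theorem, $\mathbf V=\phi(\bar{\mathbf g}_{\lfloor n/2\rfloor})$ satisfies $\|\mathbb E\mathbf V-\phi(\boldsymbol\mu)\|\le4\sigma^2/\lfloor n/2\rfloor$.

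We now estimate $\psi(\boldsymbol\mu)$ from independent samples. For a large constant $C_0$, set
$$\theta=C_0\big(1/n+1/\sqrt D\big),\qquad\theta_k=2^k\theta,\qquad N_k=\lceil\theta^{-2}2^{-4k/3}\rceil.$$
Let $\ell$ be the largest integer with $\theta_\ell\le1/6$. Put $\mathbf M_k=\mathbf M(N_k)$ and
$$\chi_k=(\|\mathbf M_k-\boldsymbol\mu\|-\theta_k)_+,\qquad W_k=\min\{1,\psi(\mathbf M_k)+3\theta_k\}.$$
Lemma 2 gives $\sum_k\mathbb E\chi_k\le81\sigma^4\theta\sum_k2^{-k/3}\le C\theta$.

Let $H_k$ be the projection of $W_{k+1}-W_k$ onto $[0,6\theta_k]$. The number $\psi(\mathbf M_{k+1})-\psi(\mathbf M_k)+3\theta_k$ is within $\chi_k+\chi_{k+1}$ of that interval. The difference $W_{k+1}-W_k$ lies between this number and zero, because $\min\{1,\cdot\}$ is nondecreasing and 1-Lipschitz. Therefore
$$|H_k-(W_{k+1}-W_k)|\le\chi_k+\chi_{k+1}.\tag{13}$$

Independently of $R$ and the samples, select level $k<\ell$ with probability $6\theta_k$. These probabilities sum to at most $6\theta_\ell\le1$. If level $k$ is selected, set $S=W_\ell-H_k/(6\theta_k)$. If no level is selected, set $S=W_\ell$. In either case $|S|\le1$.

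We have $\mathbb ES=\mathbb EW_\ell-\sum_{k<\ell}\mathbb EH_k$ and $|W_0-\psi(\boldsymbol\mu)|\le4\theta+\chi_0$. Telescoping with (13) gives $|\mathbb ES-\psi(\boldsymbol\mu)|\le C\theta$.

Send $\mathbf Z=RS\mathbf V$, which has norm at most $R$. The three factors are independent and $\mathbb ER=1$, so
$$\|\mathbb E\mathbf Z-\boldsymbol\mu\|\le|\mathbb ES-\psi(\boldsymbol\mu)|+\|\mathbb E\mathbf V-\phi(\boldsymbol\mu)\|=\mathcal O\big(1/n+1/\sqrt D\big).$$
Finally, since $\theta_\ell>1/12$,
$$\mathbb E\tau\le\frac n2+36\sum_{k\le\ell}\theta_kN_k\le\frac n2+\frac C\theta,\qquad\tau\le\frac n2+9N_0\le\frac n2+\frac{18}{\theta^2}.$$
For sufficiently large $C_0$, these are at most $n$ and $D$, respectively. ∎

### F. Proof of Theorem 4

Let $\mathbb E_t$ denote expectation given $\mathbf x_t$, and put $\mathbf v_t=\sum_i\alpha_i\mathbb E_t\mathbf Z_t^i$. The clients are conditionally independent and $\|\mathbf Z_t^i\|\le R_t^i$. Smoothness and (1) therefore give
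$$\mathbb E_tF(\mathbf x_{t+1})\le F(\mathbf x_t)-\eta\langle\nabla F(\mathbf x_t),\mathbf v_t\rangle+\frac{L\eta^2}2\Big(\|\mathbf v_t\|^2+\sum_i\alpha_i^2\,\mathbb E(R_t^i)^2\Big)+\frac{Ld\sigma_c^2}{2\beta^2}.$$
Since $L\eta\le1$, the two terms involving $\mathbf v_t$ sum to at most
$$-\frac\eta2\|\nabla F(\mathbf x_t)\|^2+\frac\eta2\|\mathbf v_t-\nabla F(\mathbf x_t)\|^2.$$
Also $\|\mathbf v_t-\nabla F(\mathbf x_t)\|\le\sum_i\alpha_ib_i$. Take expectations, sum over $t$, and divide by $\eta T/2$. ∎
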